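# The Sample Complexity of $W$-step MDPs: Horizon Reduction at a Subpolynomial Price

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning, long horizons force the agent to observe and process many states. The *$W$-step Markov decision process* ($W$-MDP), in which the agent plays $W$ actions between two observations, was proposed to lower this cost. It shortens the effective horizon by a factor $W$ but has exponentially many actions, and it was not known which effect prevails. We answer this question for a simulator that runs up to $W$ actions from a chosen state and hides the intermediate states. For tabular MDPs of moderate size, the minimax number of observations needed to find an $\epsilon$-optimal $W$-step policy is
$$\left(\frac{1}{(1-\gamma)^2(1-\gamma^W)\epsilon^2}+W^{1/\log_2\log_2 W}\right)^{1+o(1)}.$$
Thus, almost the whole factor $W$ can be saved, while the number of environment steps stays nearly optimal. The remaining price is smaller than every power of $W$ and larger than every power of $\log W$. The upper bound, attained by the algorithm `DoubleStep`, extends to finite-dimensional model classes on continuous spaces. The saving is lost without resets, and windows of fixed length require exponentially many samples. The same rate governs closed-loop learning from rollouts whose intermediate states are hidden.

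## 1 Introduction

The cost of *reinforcement learning* (RL) grows with the planning horizon. Given a simulator of an MDP with $S$ states, $A$ actions and discount factor $\gamma$, finding an $\epsilon$-optimal policy takes $\widetilde\Theta(SA/((1-\gamma)^3\epsilon^2))$ observed transitions (Azar et al., 2013). Two powers of $1/(1-\gamma)$ reflect the scale of the returns. The third arises because each observation describes a single step of a long trajectory.

A natural remedy is to observe less often. The paper *Trading-off Statistical and Computational Efficiency via $W$-step MDPs* (cited below as [MetaStep]) formalizes this idea. Its agent commits to $W$ actions at a time, which reduces the effective horizon to $1/(1-\gamma^W)$, and its policy gradient bounds improve accordingly. However, there are now $A^W$ actions. Their cost does not appear in those bounds, because the score and gradient domination constants are assumed not to depend on $W$. The experiments in [MetaStep] suggest that this cost is real.

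Two standard approaches avoid such assumptions, and neither saves anything. Treating the $W$-MDP as a generic MDP costs a factor $A^W$. Estimating the dynamics one step at a time gives back the factor $W$. This leaves the following question.

> *Can the horizon reduction of $W$-step MDPs be obtained without paying for the enlarged action space?*

**Original Contribution.** We show that it can, up to a subpolynomial term whose exponent we determine, including the leading constant.

- In Section 2, we define the learning problem and state the minimax rate (Theorem 2.1).
- In Section 3, we present `DoubleStep`. For every integer $k\ge1$, it reduces the price of the window to $W^{1/k}$, at the cost of a factor $(d+1)^{O(2^k)}$ in the model dimension $d$ (Theorem 3.3).
- In Section 4, we construct a *leaky counter*, which shows that this doubly exponential trade-off is necessary (Theorem 4.4).
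- In Section 5, we show that both variable windows and resets are needed (Theorem 5.1), and we extend the rate to closed-loop control (Corollary 5.2).

Section 6 reviews earlier work, and Appendix A contains all proofs.

## 2 Setting

### 2.1 Preliminaries

**Markov Decision Processes.** We consider a discounted MDP $(\mathcal S,\mathcal A,P,r,\gamma,\mu_0)$ with standard Borel state and action spaces. The reward $r:\mathcal S\times\mathcal A\to[-1,1]$ and the initial distribution $\mu_0$ are known, and the transition model $P$ is unknown. A *word* is a nonempty action sequence $w=(a_1,\dots,a_\ell)$, of length $|w|=\ell$. We write $P_a(s)=P(\cdot|s,a)$ and $P_w=P_{a_1}\cdots P_{a_\ell}$, so that $P_w(s)$ is the law of the state reached by playing $w$ from $s$.

**Distances.** The Hellinger distance is given by $h(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. For two transition models, let
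$$h_\ell(P,P')=\sup_{s\in\mathcal S,\ |w|\le\ell}h\big(P_w(s),P'_w(s)\big).$$
The letters $c$ and $C$ in the statements denote positive universal constants.

### 2.2 Learning in $W$-step Markov Decision Processes

As in [MetaStep], a *$W$-step policy* $\pi:\mathcal S\to\Delta(\mathcal A^W)$ observes the state at times $0,W,2W,\dots$ and draws the next $W$ actions. Its performance is $J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tr(s_t,a_t)$. It is *$\epsilon$-optimal* if $J(\pi)\ge J^*(W)-\epsilon$, where $J^*(W)$ is the supremum over $W$-step policies. Throughout, we assume
$$2\le W\le\frac1{1-\gamma},\qquad 0<\epsilon\le\frac1{100(1-\gamma)},$$
and we write
$$H_W=\frac1{1-\gamma^W},\qquad K=\frac{H_W}{(1-\gamma)^2\epsilon^2}.$$
These conditions imply $\gamma\ge1/2$, $\gamma^W\ge1/4$, $K\ge10^4H_W$, and $1\le W(1-\gamma)H_W\le2$.

**Definition 2.1** (Sample complexity). *A query is a pair $(s,w)$ with $|w|\le W$. The simulator plays $w$ from $s$ and returns the final state and the rewards collected. A learner makes at most $N$ adaptive queries and outputs a $W$-step policy. It is* successful *if, on every MDP with $S$ states and $A$ actions, its output is $\epsilon$-optimal with probability at least $3/4$. We denote by $N^*$ the least $N$ for which a successful learner exists.*

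Thus, $N$ counts observed states. Our algorithm ignores the returned rewards, while our lower bounds hold even if each of them is revealed. For the upper bound, finiteness can be replaced by the following assumption.

**Assumption 2.1** (Finite dimension). *$P$ belongs to a known set $\mathcal P$ of transition models whose linear span has dimension at most $d$.*

This holds for tabular MDPs with $d=S^2A$, and for linear mixture MDPs (Ayoub et al., 2020) on continuous spaces. We fix a basis of the span made of members of $\mathcal P$, and write $\theta_P\in\mathbb R^d$ for the coordinates of $P$.

### 2.3 Minimax Rate of $W$-MDPs

**Theorem 2.1.** *Let $W\to\infty$, with $S\ge(\log_2W)^2$, $A\ge2$ and $\log\log(SA)=o(\log\log W)$. Then, uniformly in $\gamma$ and $\epsilon$,*
$$N^*=\big(K+\Phi(W)\big)^{1+o(1)},\qquad\text{where }\ \Phi(W)=W^{1/\log_2\log_2W}.$$

The size condition allows $S$ and $A$ to be arbitrarily large fixed powers of $\log W$. Theorems 3.3 and 4.4 give non-asymptotic bounds without it.

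The term $K$ is the usual minimax rate evaluated at the reduced horizon. A learner restricted to single steps needs $\Omega(WK)$ observations (Lemma 4.1), so windows save a factor $W^{1-o(1)}$ whenever $K$ is at most polynomial in $W$. Moreover, the total number of environment steps is at most $WN^*\le((1-\gamma)^{-3}\epsilon^{-2})^{1+o(1)}$. By Lemma 4.1, this is nearly optimal even for learners that see every state. In this regime, one algorithm nearly minimizes both observations and environment steps.

The term $\Phi(W)$ is the price of the hidden steps. It rules out any bound of the form $\mathrm{poly}(S,A,K,\log W)$.

## 3 `DoubleStep`

A small error in the one-step model can be amplified along a long word, so the learner must query long words. The difficulty is to find a few words that control all the others. `DoubleStep` keeps a set of plausible models and doubles the length of its queries at each stage. It only queries words on which two plausible models still disagree.

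Fix an integer $k\ge1$ and a failure probability $\beta\in(0,1)$. Set
$$n=\binom{d+2^{k-1}}{d},\qquad L=\lceil\log_2W\rceil,\qquad \delta=\min\left\{\frac{W^{-1/(2k)}}{2^{18}n^3L},\ \frac1{12\sqrt K}\right\}.\tag{1}$$
Here $n$ is the number of monomials of degree at most $2^{k-1}$ in $d$ variables. The remaining parameters are
$$T=1+6n^2L+\left\lceil n\log_2\frac{32n^{3/2}}{\delta^2}\right\rceil,\qquad \Lambda=\frac{4T}{\beta}\Big(\frac3\zeta\Big)^d,\qquad N_0=\left\lceil3\Big(\frac{64n}{\delta}\Big)^2\ln\Lambda\right\rceil,$$
where $\zeta\le1$ is the largest power of $1/2$ such that $WTN_0\zeta\le\beta\delta^2$. Let $\mathcal V_0\subseteq\mathcal P$ be a $\zeta$-net for the norm $\sup_{s,a}\|P(\cdot|s,a)\|_1$. Since $\mathcal P$ lies in the unit ball of a space of dimension at most $d$, we can take $|\mathcal V_0|\le(3/\zeta)^d$.

---
**Algorithm 1:** `DoubleStep`.

---
1. Initialize $\mathcal V\leftarrow\mathcal V_0$.
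2. For each stage $j=0,\dots,L$, repeat the following *test* while fewer than $T$ tests have been run in total and some pair in $\mathcal V$ has $h_{\min\{2^j,W\}}(P',P'')>\delta$:
   - Choose such a pair and a query $(s,w)$ with $|w|\le\min\{2^j,W\}$ and $h(P'_w(s),P''_w(s))>\delta$.
   - Run the query $N_0$ times, and compute the likelihood of the final states under each model in $\mathcal V$.
   - Remove every model whose likelihood is less than $1/\Lambda$ times the largest.
3. Pick any $\widehat P\in\mathcal V$ and return a $W$-step policy that is $\epsilon/3$-optimal for $\widehat P$.

---

**Statistical Complexity.** The kernel $P_w$ is a polynomial in $\theta_P$ of degree up to $|w|$. The central fact is that, among models that agree on words of half the length, it is close to a polynomial of much smaller degree.

To state this, let $U$ be a Markov kernel and $R$ a bounded signed kernel on $\mathcal S$. Define the *local norm*
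$$\|R\|_U=\sup_{s}\left\|\frac{dR(s)}{dU(s)}\right\|_{L^2(U(s))},$$
with value $+\infty$ if a density does not exist. A *kernel polynomial* is a polynomial in $\theta\in\mathbb R^d$ whose coefficients are bounded signed kernels.

**Lemma 3.1** (Degree reduction). *Let $j,k\ge1$, and let $\mathcal U\subseteq\mathcal P$ contain at most $M$ models, with pairwise $h_{2^{j-1}}$-distances at most $\delta$. Suppose that $\eta:=6\sqrt M\delta\le1/(3j)$. Then, for every word with $|w|\le2^j$, there is a kernel polynomial $F_w$ of degree at most $2^{k-1}$ such that*
$$\|P_w-F_w(\theta_P)\|_{P_w}\le2^{1+j/2}(3j\eta)^k\,\eta\qquad\text{for all }P\in\mathcal U.$$

Doubling the degree gains a factor of order $j\eta$. Doubling the length loses only about $\sqrt2$, because the leading errors in the two halves of a word are orthogonal. This square root gives the exact constant in the exponent of $\Phi$.

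Lemma 3.1 makes each stage behave like a linear estimation problem in dimension $n$. Given $P^\circ\in\mathcal V_0$, call a test on $(s,w)$ *correct* if $P^\circ$ survives it and every survivor $P'$ satisfies $h(P'_w(s),P^\circ_w(s))\le\delta/(64n)$.

**Lemma 3.2.** *If all tests are correct, then fewer than $T$ tests are run, and the final set $\mathcal V$ has $h_W$-diameter at most $\delta$.*

**Theorem 3.3.** *Under Assumption 2.1, for every integer $k\ge1$, Algorithm 1 makes at most*
$$N\le C\,n^{12}\big(K+W^{1/k}\big)\log^4\frac{WK}{\beta}$$
*queries, where $n^{12}\le(d+1)^{6\cdot2^k}$. With probability at least $1-\beta$, the model $\widehat P$ evaluates every $W$-step policy within $\epsilon/3$, and the returned policy is $\epsilon$-optimal.*

The cardinalities of $\mathcal S$ and $\mathcal A$ do not appear. The evaluation guarantee holds simultaneously for all rewards bounded by $1$ and all initial distributions.

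## 4 Lower Bound

The term $K$ follows from the two-point argument of Azar et al. (2013).

**Lemma 4.1.** *Let $S\ge4$ and $A\ge2$. Every successful learner uses at least $1/(5000(1-\gamma)^3\epsilon^2)$ environment steps in the worst case, even if it sees all intermediate states. In particular, $N^*\ge K/10^4\ge H_W$.*

For the term $\Phi(W)$, a classical combination lock is not enough, since resets let the learner test its positions one at a time. We need a lock that opens within $W$ steps, but whose partial progress is almost never visible from any starting state.

**The Leaky Counter.** Let $k\ge1$, $m=2^{k-1}$ and $0<p\le1/(2m)$. Let $\sigma=(\sigma_0,\dots,\sigma_{m-1})\in\mathcal A^m$ be a secret key. The states are the pairs $(x,\tau)$, with a *counter* $x\in\{0,\dots,m-1\}$ and a *clock* $\tau\in\{0,\dots,m\}$, together with an absorbing goal. The reward is $1$ at the goal and $0$ elsewhere. The initial state is $(0,0)$.

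At each step the clock advances by one modulo $m+1$. We call one cycle of the clock a *block*. The counter changes in only two cases.

- **Increment.** If $\tau=x$ and the action is $\sigma_x$, the counter increases by one with probability $p$. Reaching $m$ means entering the goal.
- **Erasure.** If $\tau=m$, an independent integer $G\ge1$ is drawn with $\mathbb P(G>\ell)=p^\ell$ for all $\ell\ge0$. The $G$ lowest bits of the counter are then set to zero.

We denote this model by $P^\sigma$. The *null model* $P^{\mathrm{null}}$ has the same erasures and no increments.

In each block, bit $\ell$ is set at rate about $p^{\ell+1}$ and erased at rate $p^\ell$. A newly set bit is therefore visible with probability about $p$, at every level. Yet the counter passes through all $2^{k-1}$ positions of the key in about $p^{-k}$ blocks. The next two lemmas make this precise.

**Lemma 4.2** (The key opens the lock). *In $P^\sigma$, playing $\sigma_\tau$ at every clock value $\tau<m$ reaches the goal from $(0,0)$ in at most $2(m+1)p^{-k}$ steps in expectation.*

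**Lemma 4.3** (Progress is hidden). *Fix any query and let $\sigma$ be uniform. If $P^\sigma$ and $P^{\mathrm{null}}$ use the same erasure variables, their replies differ with probability at most*
$$4mp+\Big(\frac W{m+1}+2\Big)p^kA^{-m}.$$

**Theorem 4.4.** *For every integer $k\ge1$, $S\ge4^k$ and $A\ge2$,*
$$N^*\ge c\left(K+\min\left\{2^{-k}W^{1/k},\ A^{2^{k-1}}\right\}\right).$$

Hence, a learner that improves substantially on $W^{1/k}$ must pay $A^{2^{k-1}}$. The doubly exponential dependence on $k$ in Theorem 3.3 cannot be removed.

## 5 The Role of the Interaction Protocol

Definition 2.1 allows queries shorter than $W$ and arbitrary starting states. Both are necessary.

**Theorem 5.1.** *Let $A\ge2$.*

*(i) If $S\ge2W+5$, a successful learner whose queries all have length exactly $W$ needs $N\ge\frac34A^W-1$.*

*(ii) If $S\ge2\lceil\log_2W\rceil+3$, a successful learner that starts each query from the initial state or from a previously returned state needs $N\ge c\,(K+W/\log W)$.*

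Part (i) applies to the fixed-window protocol of [MetaStep] with any base algorithm. It does not contradict the bounds proved there, but it shows that no bound of that kind holds for all MDPs with constants polynomial in $S$, $A$ and $W$. On the same instances, Theorem 3.3 gives a polynomial bound.

| Query length | Resets | Minimax number of observations |
|---|---|---|
| exactly $1$ | yes | $\Omega(WK)$ |
| exactly $W$ | yes | $\Omega(A^W)$ |
| at most $W$ | no | $\Omega(K+W/\log W)$ |
| at most $W$ | yes | $(K+\Phi(W))^{1+o(1)}$ |

Table 1: Effect of the protocol. Each row holds under the size conditions of the corresponding statement.

The rate is not specific to open-loop control. Define a *feedback query* as a starting state and at most $W$ decision rules $\mathcal S\to\mathcal A$. The simulator applies the rules in order, and again returns only the final state and the rewards.

**Corollary 5.2.** *Under the conditions of Theorem 2.1, the minimax number of feedback queries needed to find a policy within $\epsilon$ of the closed-loop optimum is $(K+\Phi(W))^{1+o(1)}$.*

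For example, take $W=\lfloor1/(1-\gamma)\rfloor$ and fix the relative accuracy $(1-\gamma)\epsilon$. Solving an ordinary MDP then takes $\Phi(W)^{1+o(1)}$ rollouts when their intermediate states are hidden. In contrast, a number of rollouts independent of the horizon suffices in episodic MDPs when every state is shown (Zhang et al., 2022).

## 6 Related Works

**Open-loop Control and Sparse Observations.** The $W$-MDP and the question of its sample efficiency come from [MetaStep]. Earlier work studies mixed open-loop and closed-loop control (Hansen et al., 1996), open-loop planning (Bubeck and Munos, 2010), and action persistence (Metelli et al., 2020). Li et al. (2025) bound the bias of Q-learning with action chunks. Nam et al. (2021) and Ryabchenko and Mou (2025) learn sparsely observing policies with guarantees that rely on estimates from single-step transitions. Lemma 4.1 shows that single-step estimation cannot give the horizon reduction studied here.

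**Dependence on the Horizon.** Jiang and Agarwal (2018) asked whether long horizons make RL harder. When whole episodes are counted, the dependence is at most polylogarithmic (Wang et al., 2020) and can be removed (Li et al., 2021; Zhang et al., 2022; Zhou et al., 2026). These algorithms observe every state of every episode. Zhuo et al. (2026) study the opposite extreme, in which only returns are observed. Corollary 5.2 treats rollouts with one observed state.

**Multi-step Estimation.** The work closest to our upper bound is that of Zhao et al. (2025), who fit multi-step marginals by maximum likelihood in continuous time. Their bounds depend on the eluder dimension (Russo and Van Roy, 2013) of these marginals, which they control in examples by assuming a parametric form for the marginals themselves. We assume structure only for one step, and Lemma 3.1 derives the multi-step structure from it.

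**Techniques.** Hellinger tests on a net are classical (Le Cam, 1973). The determinant exchange in Lemma A.3 is due to Awerbuch and Kleinberg (2008). Sequences of geometrically growing length are used in gate set tomography (Nielsen et al., 2021). The dyadic expansion in Lemma 3.1 is inspired by rough path theory (Lyons, 1998). The leaky counter combines a combination lock (see Kakade, 2003) with nested time scales resembling those of the East model (Aldous and Diaconis, 2002).

## 7 Discussion and Conclusions

A learner with resets and variable windows obtains almost the entire horizon reduction of $W$-step MDPs. In the regime of Theorem 2.1, the residual price is $W^{(1+o(1))/\log_2\log_2W}$. The two bounds meet because they describe the same effect. Interactions among $2^{k-1}$ transitions can stay hidden from about $W^{1/k}$ observations, while at that sample size interactions of higher degree need not be searched for.

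**Limitations and Future Works.** Our results count observations and environment steps, and give no running-time guarantee. `DoubleStep` searches over models and words, and open-loop planning is NP-hard even with a known model (Papadimitriou and Tsitsiklis, 1987). The constant in the exponent $6\cdot2^k$ is not optimized. Finally, our lower bound uses a number of states that grows slowly with $W$. For fixed $S$, $A$ and $K$, Theorem 3.3 with $n\le2^{kd}$ and $k=\lceil\sqrt{\log W}\rceil$ gives $N^*\le\exp(O(\sqrt{\log W}))$. We do not know whether a polylogarithmic bound holds in that case.

## A Omitted Proofs

The auxiliary Lemmas A.1–A.4 are stated and proved in Section A.4.

### A.1 Upper Bound

**Proof of Lemma 3.1.**

*Step 1: a reference kernel.* We show that, for every word $u$ with $|u|\le2^{j-1}$, there is a Markov kernel $Q_u$ such that
$$\|P_u-Q_u\|_{P_u}\le\eta\qquad\text{for all }P\in\mathcal U.\tag{2}$$
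Choose jointly measurable densities $p_i(s,\cdot)$ of the finitely many kernels $P_u$ with respect to their sum. Fix $s$, and let $g=\min_ip_i$. On the set $\{p_i>0\}$,
$$\frac{(p_i-g)^2}{p_i}\le4(\sqrt{p_i}-\sqrt g)^2\le4\sum_{i'}(\sqrt{p_i}-\sqrt{p_{i'}})^2.$$
Thus $p_i-g$ has local norm at most $\alpha:=2\sqrt M\delta=\eta/3$ with respect to $p_i$. By Cauchy–Schwarz, $z:=\int g\ge1-\alpha\ge1/2$. Let $Q_u(s)$ have density $g/z$. Since $g\le p_i$, the local norm of $g/z-g$ is at most $1/z-1\le2\alpha$. This proves (2).

*Step 2: a recursion.* Call a kernel polynomial $F$ *normalized* if every row of $F(\theta_P)$ has total mass $1$, for all $P\in\mathcal U$. Let $\mathcal F_0$ be the set of normalized constant polynomials. For $i\ge1$, let $\mathcal F_i$ be the set of normalized polynomials of degree at most $2^{i-1}$. Define
$$e(t,i)=\sup_{|w|\le2^t}\ \inf_{F\in\mathcal F_i}\ \max_{P\in\mathcal U}\|P_w-F(\theta_P)\|_{P_w}.$$
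One-step kernels are linear in $\theta_P$, so $e(0,i)=0$ for $i\ge1$. By (2), $e(t,i)\le e(t,0)\le\eta$ for $t<j$. We claim that, for $t<j$ and $i\ge1$,
$$e(t+1,i)\le(\sqrt2+2\eta)\,e(t,i)+3\eta\,e(t,i-1).\tag{3}$$

Words of length one have zero error. Write any other word of length at most $2^{t+1}$ as $w=uv$ with $|u|,|v|\le2^t$. With $E_u=P_u-Q_u$ and $E_v=P_v-Q_v$, we have the identity
$$P_uP_v=P_uQ_v+Q_uP_v-Q_uQ_v+E_uE_v.$$
Take $F_u,F_v\in\mathcal F_i$ and $\widetilde F_u,\widetilde F_v\in\mathcal F_{i-1}$, and set
$$F_w=F_uQ_v+Q_uF_v-Q_uQ_v+(\widetilde F_u-Q_u)(\widetilde F_v-Q_v).$$
Then $F_w\in\mathcal F_i$. Let $R_u=P_u-F_u(\theta_P)$ and $\widetilde R_u=P_u-\widetilde F_u(\theta_P)$, and define $R_v,\widetilde R_v$ likewise. Subtracting gives
$$P_w-F_w(\theta_P)=(R_uP_v+P_uR_v)-(R_uE_v+E_uR_v)+(\widetilde R_uE_v+E_u\widetilde R_v-\widetilde R_u\widetilde R_v).$$
The rows of $R_v$ have zero mass. Apply Lemma A.2 and let the four polynomials approach the infima. In the limit, the local norms of the three brackets are bounded by
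$$\sqrt2\,e(t,i),\qquad2\eta\,e(t,i),\qquad2\eta\,e(t,i-1)+e(t,i-1)^2.$$
Since $e(t,i-1)\le\eta$, inequality (3) follows.

*Step 3: solving the recursion.* Induction on $t$ with Pascal's rule gives
$$e(j,k)\le(\sqrt2+2\eta)^j\binom jk(3\eta)^k\eta.$$
Finally, $\binom jk\le j^k$ and $(\sqrt2+2\eta)^j\le2^{j/2}\exp(\sqrt2/3)<2^{1+j/2}$. The last inequality is strict, so some polynomial attains the stated bound. ∎

**Proof of Lemma 3.2.** Fix a stage, and let $(s_t,w_t)$, $t=1,2,\dots$, be its tested queries. Write $\nu_t=P^\circ_{w_t}(s_t)$. By the triangle inequality, one of the two models chosen at test $t$, call it $P^t$, satisfies $h(\mu_t,\nu_t)>\delta/2$, where $\mu_t=P^t_{w_t}(s_t)$.

*A nearly triangular matrix.* Define
$$\Delta_t^2=\int\frac{(d\mu_t-d\nu_t)^2}{d\mu_t+d\nu_t},\qquad f_t=\frac1{\Delta_t}\,\frac{d\mu_t-d\nu_t}{d\mu_t+d\nu_t}.$$
Since $\Delta_t\ge h(\mu_t,\nu_t)>\delta/2$, we have
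$$\|f_t\|_{L^2(\nu_t)}\le1,\qquad\|f_t\|_\infty\le2/\delta,\qquad\int f_t\,d(\mu_t-\nu_t)=\Delta_t>\delta/2.$$
Let $\mu$ be any probability measure and put $x=h(\mu,\nu_t)/\delta$. We use the identity $a-b=2\sqrt b(\sqrt a-\sqrt b)+(\sqrt a-\sqrt b)^2$ with Cauchy–Schwarz, and the triangle inequality in $L^2$. They give, respectively,
$$\frac2\delta\left|\int f_t\,d(\mu-\nu_t)\right|\le4x+4x^2,\qquad\|f_t\|_{L^2(\mu)}\le1+2x.\tag{4}$$
Consider the matrix
$$Y_{it}=\frac2\delta\int f_i\,d\big(P^t_{w_i}(s_i)-\nu_i\big).$$
Its diagonal entries are at least $1$. If $i<t$, then $P^t$ survived the correct test $i$, so (4) with $x\le1/(64n)$ gives $|Y_{it}|\le1/(8n)$.

*Stage $0$.* The entry $Y_{it}$ is linear in $\theta_{P^t}-\theta_{P^\circ}$, so $Y$ has rank at most $d\le n$. Also $|Y_{it}|\le8/\delta^2$. By Lemma A.3, the stage runs at most $n\log_2(32n^{3/2}/\delta^2)$ tests.

*Stage $j\ge1$.* By induction, the earlier stages ended before the cap $T$ was reached. Hence $\mathcal V$ has $h_{2^{j-1}}$-diameter at most $\delta$. By Lemma A.1, its $h_{2^j}$-diameter is at most $\sqrt2\delta$. Thus (4) gives, for all $i$ and $t$,
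$$|Y_{it}|\le14,\qquad\|f_i\|_{L^2(P^t_{w_i}(s_i))}\le4.$$

Suppose that the stage runs more than $6n^2$ tests, and keep only the first $6n^2+1$. Apply Lemma 3.1 to the corresponding models $P^t$ together with $P^\circ$, taking $M=9n^2$ and $\eta=18n\delta$. The condition $\eta\le1/(3j)$ follows from (1). Since $2^j<2W$, the approximation error is at most
$$3\sqrt W\,(54nL\delta)^k\cdot18n\delta\le\frac{54^2}{2^{18}}\cdot\frac\delta n\le\frac\delta{80n}.$$
Define
$$Z_{it}=\frac2\delta\int f_i\,d\big(F_{w_i}(\theta_{P^t})(s_i)-F_{w_i}(\theta_{P^\circ})(s_i)\big).$$
For each $i$, this is a polynomial of degree at most $2^{k-1}$ in $\theta_{P^t}$, so $Z$ has rank at most $n$. By Cauchy–Schwarz,
$$|Z_{it}-Y_{it}|\le\frac2\delta\,(4+1)\,\frac\delta{80n}=\frac1{8n}.$$
Hence $Z_{tt}\ge1/2$, $|Z_{it}|\le1/(4n)$ for $i<t$, and all entries are at most $15$ in absolute value. Lemma A.3 gives $6n^2+1\le n\log_2(60n^{3/2})\le6n^2$, a contradiction.

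Summing over the stages, fewer than $T$ tests are run. The last stage therefore ends because the $h_W$-diameter is at most $\delta$. ∎

**Proof of Theorem 3.3.**

*Correctness of the tests.* Let $P^\circ\in\mathcal V_0$ be within $\zeta$ of the true model $P$. Suppose first that the data come from $P^\circ$. Consider a test on $(s,w)$ that begins with $P^\circ\in\mathcal V$. For $P'\in\mathcal V$, let $\rho$ be the likelihood ratio of $P'$ to $P^\circ$ on the fresh samples. Conditionally on the past,
$$\mathbb E\rho\le1,\qquad\mathbb E\sqrt\rho=\Big(1-\tfrac12h\big(P'_w(s),P^\circ_w(s)\big)^2\Big)^{N_0}.$$
By Markov's inequality, $P'$ eliminates $P^\circ$ with probability at most $1/\Lambda$. If the distance exceeds $\delta/(64n)$, then $P'$ survives with probability at most
$$\mathbb P(\rho\ge1/\Lambda)\le\sqrt\Lambda\,\mathbb E\sqrt\rho\le1/\Lambda.$$
Thus, all tests are correct except with probability $2T|\mathcal V_0|/\Lambda\le\beta/2$. In that case, Lemma 3.2 gives $h_W(\widehat P,P^\circ)\le\delta$.

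The algorithm uses at most $WTN_0$ environment steps. The laws of its transcript under $P$ and $P^\circ$ therefore differ in total variation by at most $WTN_0\zeta/2\le\beta/2$. Moreover, $h_W(P,P^\circ)^2\le W\zeta\le\delta^2$. Hence, under the true model, $h_W(\widehat P,P)\le2\delta$ with probability at least $1-\beta$.

*From the model to the policy.* Fix a $W$-step policy and a time $t$, and let $i=\lfloor t/W\rfloor$. The reward at time $t$ is a function of
$$(s_0,\mathbf a_0,s_W,\mathbf a_1,\dots,s_{iW},\mathbf a_i,s_t),$$
where $\mathbf a_0,\dots,\mathbf a_i$ are the words played. The laws of this tuple under $P$ and $\widehat P$ differ in at most $i+1$ conditional distributions, each by at most $2\delta$ in Hellinger distance. By Lemma A.1, the expected rewards differ by at most $4\delta\sqrt{i+1}$.

Under the probability weights $(1-\gamma)\gamma^t$, the variable $i+1$ is geometric with mean $H_W$. By Jensen's inequality and (1), the two performances differ by at most
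$$\frac{4\delta\sqrt{H_W}}{1-\gamma}=4\delta\epsilon\sqrt K\le\frac\epsilon3.$$
An $\epsilon/3$-optimal policy for $\widehat P$ is therefore $\epsilon$-optimal for $P$.

*Number of queries.* Let $\iota=\log(nWK/\beta)$. Since $N_0$ grows only logarithmically in $1/\zeta$, the definition of $\zeta$ gives $\log(1/\zeta)=O(\iota)$. Using $d\le n$,
$$T=O(n^2\iota),\qquad N_0=O(n^3\iota/\delta^2),\qquad\delta^{-2}=O(n^6L^2W^{1/k}+K).$$
The bound on $N\le TN_0$ follows, after absorbing $\log^2n$ into one factor $n$. Finally, $n\le(d+1)^{2^{k-1}}$. ∎

### A.2 Lower Bound

In all constructions, unused states are absorbing and have zero reward.

**Proof of Lemma 4.1.** Let $g=1-\gamma$ and $\alpha=50\epsilon g\le1/2$. From the initial state, action $1$ leads to a state $u_1$, and every other action leads to $u_2$. These two states have reward $1$, and all others have reward $0$. From $u_i$, any action leads to an absorbing state with probability $\lambda_i$, and otherwise stays in $u_i$. We consider the two instances with $\{\lambda_1,\lambda_2\}=\{g/2,(1+\alpha)g/2\}$.

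The value of $u_i$ is $1/(g+\gamma\lambda_i)$. The two initial choices therefore differ in value by at least
$$\frac{\gamma^2\alpha g/2}{3g^2}\ge\frac\alpha{24g}>2\epsilon.$$
An $\epsilon$-optimal policy makes the better choice with probability above $1/2$. A successful learner thus identifies the instance with probability at least $3/4$. By Pinsker's inequality, the Kullback–Leibler divergence between its two fully observed transcripts is at least $1/2$.

Each step contributes at most $(\alpha g/2)^2/(g/4)=\alpha^2g$ to this divergence. At least $1/(2\alpha^2g)=1/(5000g^3\epsilon^2)$ steps are therefore needed. Dividing by $W$ and using $WgH_W\le2$ gives $N^*\ge K/10^4$. ∎

In the next two proofs, $D=k-1$, so that $m=2^D$.

**Proof of Lemma 4.2.** Let $0\le\ell\le D$. Start with the counter at a multiple $y<m$ of $2^\ell$ and the clock at most $y$. Let $q_\ell$ be the probability of reaching $y+2^\ell$ before the first erasure with $G>\ell$. We show by induction that $q_\ell$ does not depend on this starting state. Since $G>0$ always, $q_0=p$.

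Let $\ell<D$, and let $y$ be a multiple of $2^{\ell+1}$. Right after an increment, the clock equals the counter. By the strong Markov property, the counter therefore reaches $y+2^{\ell+1}$ before the first erasure with $G>\ell$ with probability $q_\ell^2$. Otherwise, that erasure finds the counter in $[y,y+2^{\ell+1})$. With conditional probability $1-p$ it has $G=\ell+1$, and then it restores the state $(y,0)$. Hence
$$q_{\ell+1}=\frac{q_\ell^2}{1-(1-q_\ell^2)(1-p)}=\frac{q_\ell^2}{p+(1-p)q_\ell^2}.$$
For $u_\ell=p/q_\ell$, this reads $u_0=1$ and $u_{\ell+1}=u_\ell^2+p(1-p)$. Thus $u_\ell\ge1$ and $u_{\ell+1}\le(1+p)u_\ell^2$, which gives $u_D\le(1+p)^{m-1}\le2$. So $q_D\ge p/2$.

Split the trajectory into trials that start at $(0,0)$ and end either at the goal or at an erasure with $G>D$. Each trial succeeds with probability $q_D$ and lasts at most $p^{-D}$ blocks in expectation. By Wald's identity, the expected number of blocks is at most $p^{-D}/q_D\le2p^{-k}$. ∎

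**Proof of Lemma 4.3.** We may assume that the query starts in a state $(x,\tau)$. Number the blocks $1,\dots,B$, from the block of the starting time to the block of the final time. Then $B\le W/(m+1)+2$, and the erasure variables are $G_1,\dots,G_{B-1}$.

Attach an independent Bernoulli$(p)$ coin to each step. For $i<m$, call slot $i$ of block $b$ *open* if the query includes that step, the coin succeeds, and the action prescribed at that step is $\sigma_i$. An increment from $i$ to $i+1$ requires an open slot $i$.

For $i\ge1$, let $v(i)$ be the exponent of $2$ in $i$, and let $I_i=[i,i+2^{v(i)})$. We use the following fact.

> **(F)** Let $0<i<m$. If the counter is at least $i$ throughout a time interval and lies in $I_i$ at its end, then every erasure in that interval has $G\le v(i)$.

Indeed, all members of $I_i$ have bit $v(i)$ equal to $1$. An erasure that ends in $I_i$ therefore has $G\le v(i)$, and so it also starts in $I_i$. The counter can thus enter $I_i$ only by an increment from $i-1$. Under the hypothesis of (F), it must have been in $I_i$ throughout, which proves (F).

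*Step 1: ladders.* Let $0\le\ell\le D$, and let $y<m$ be a multiple of $2^\ell$. An *$(\ell,y)$-ladder* is a sequence of blocks $b_y\le\dots\le b_{y+2^\ell-1}$ such that:

- slot $i$ of block $b_i$ is open, for $y\le i<y+2^\ell$;
- $G_b\le v(i)$ whenever $y<i<y+2^\ell$ and $b_{i-1}\le b<b_i$.

Suppose that the counter is at most $y$ at some time, and that a later increment, at time $t^*$, takes it to $y+2^\ell$. For $y\le i<y+2^\ell$, let $t_i\le t^*$ be the time of the last increment from $i$ to $i+1$. These times increase with $i$. Between $t_{i-1}$ and $t_i$, the counter stays at least $i$ and ends at $i$. By (F), the blocks containing the times $t_i$ form an $(\ell,y)$-ladder, whose last block contains $t^*$.

Call a ladder *full* if $\ell=D$. For $\ell<D$, call it *early* if $G_b\le\ell$ for all $b<b_y$, and *late* if $G_b\le\ell$ for all $b\ge b_{y+2^\ell-1}$.

*Step 2: different replies force a full, early or late ladder.* Suppose that the replies differ. We first find a level $\ell$ and an increment, at some time $t^*$, that lands on a multiple $z$ of $2^\ell$.

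If $P^\sigma$ reaches the goal, take $\ell=D$ and $z=m$. Otherwise, all rewards are zero, so the two final counters differ in some bit $\ell<D$. These two bits agree after the last erasure with $G>\ell$, or at the start if there is none. Afterwards, bit $\ell$ can change only through an increment landing on a multiple of $2^\ell$. Choose such an increment. No erasure after it has $G>\ell$.

Let $y$ be the minimum of the counter before $t^*$. There are two cases.

- If $y\le z-2^\ell$, Step 1 gives an $(\ell,z-2^\ell)$-ladder, which is full or late.
- Otherwise, $z-2^\ell<y<z$. Then $\ell':=v(y)<\ell$ and $y+2^{\ell'}\le z$. After visiting $y$, the counter reaches $y+2^{\ell'}$ by an increment at some time $t'\le t^*$, so Step 1 gives an $(\ell',y)$-ladder. The counter is at least $y$ from the start and lies in $I_y$ just before this increment. By (F), the ladder is early.

*Step 3: counting ladders.* Fix $\sigma$, $\ell$ and $y$, and fix either the first or the last block of the ladder. The conditions that define a ladder involve distinct independent variables. Summing over the gaps $b_i-b_{i-1}\ge0$, the expected number of ladders is at most
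$$p^{2^\ell}\prod_{i=1}^{2^\ell-1}\sum_{g\ge0}\big(1-p^{v(i)}\big)^g=p^{2^\ell}\prod_{i=1}^{2^\ell-1}p^{-v(i)}=p^{\ell+1}.\tag{5}$$
Here $0^0=1$, and we used $v(y+i)=v(i)$ for $0<i<2^\ell$ and $\sum_{i=1}^{2^\ell-1}v(i)=2^\ell-\ell-1$.

Being early or late depends only on erasures outside the ladder. For each pair $(\ell,y)$, the expected number of ladders of each of these two types is thus at most $p^{\ell+1}\sum_{g\ge0}(1-p^\ell)^g=p$. There are at most $2m$ pairs, so these types contribute at most $4mp$.

A full ladder tests each of the $m$ letters of $\sigma$ exactly once. Averaging over $\sigma$ therefore multiplies (5) by $A^{-m}$. Summing over the first block gives $Bp^kA^{-m}$. A union bound concludes the proof. ∎

**Proof of Theorem 4.4.** By Lemma 4.1, $N^*\ge K/10^4\ge H_W\ge1$. This proves the claim if $2^{-k}W^{1/k}\le8$. Otherwise, set
$$p=\Big(\frac{4(m+1)}W\Big)^{1/k}\le8W^{-1/k},$$
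so that $mp\le1/2$. The leaky counter has $m(m+1)+1\le4^k$ states.

By Lemma 4.2 and Markov's inequality, some word of length $W$ reaches the goal with probability at least $1/2$. By Lemma 4.3, Lemma A.4 applies with $\mathcal S_0=\mathcal S$ and
$$q=16\cdot2^kW^{-1/k}+6A^{-m}.$$
Hence $17N^*\ge N^*+16H_W\ge3/(4q)$. Together with $N^*\ge K/10^4$, this proves the theorem. ∎

### A.3 Minimax Rate and Interaction Protocols

**Proof of Theorem 2.1.** Let $\lambda=\log_2W$, and note that $\lambda=\Phi(W)^{o(1)}$.

For the lower bound, take $k=\lfloor\log_2\lambda\rfloor$. Then $4^k\le S$, $A^{2^{k-1}}\ge W^{1/4}$, and $2^{-k}W^{1/k}\ge\Phi(W)/\lambda$. For large $W$, Theorem 4.4 gives $N^*\ge c(K+\Phi(W)/\lambda)$.

For the upper bound, take $d=S^2A$, $\beta=1/4$, and
$$k=\big\lfloor\log_2\lambda-\log_2\log_2(d+1)-2\log_2\log_2\lambda\big\rfloor=(1-o(1))\log_2\lambda.$$
Then $W^{1/k}=\Phi(W)^{1+o(1)}$ and $(d+1)^{6\cdot2^k}\le\Phi(W)^{6/\log_2\lambda}$. Moreover, $\log^4(4WK)=(K+\Phi(W))^{o(1)}$ uniformly in $K$. Theorem 3.3 gives the claim. ∎

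**Proof of Theorem 5.1.**

*(i)* Let $\sigma\in\mathcal A^W$ be uniform. The states are $g_i$ and $b_i$ for $0\le i<W$, three states $z_0,z_1,z_2$, and two absorbing states *win* and *lose*. The reward is $1$ at *win* and $0$ elsewhere. The initial state is $g_0$. The transitions are as follows.

- From $g_i$, action $\sigma_i$ leads to $g_{i+1}$, and any other action leads to $b_{i+1}$. From $b_i$, every action leads to $b_{i+1}$.
- Here $b_W$ means $z_0$, and $g_W$ means a uniform draw from $\{z_1,z_2\}$.
- From $z_0$, the next state is uniform on *win* and *lose*.
- From $z_1$, action $1$ wins and the others lose. From $z_2$, action $1$ loses and the others win.

Compare this with the null model in which every action at $g_i$ leads to $b_{i+1}$. In both models, a word of length $W$ played from $g_i$ with $i\ge1$ is absorbed after exactly $W-i+1$ steps and wins with probability $1/2$. Hence $(g_0,\sigma)$ is the only query of length $W$ whose reply has different laws in the two models.

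The optimal $W$-step policy plays $\sigma$, observes $z_1$ or $z_2$, and wins. Its value is $\gamma^{W+1}/(1-\gamma)\ge1/(8(1-\gamma))$. Any other first word obtains half of this value. An $\epsilon$-optimal policy must therefore play $\sigma$ at $g_0$ with probability above $1/2$, and a given policy does so for at most one key.

In the null model, the queries and the output are independent of $\sigma$. Coupling the two runs until $(g_0,\sigma)$ is queried bounds the average success probability by $(N+1)A^{-W}$. This must be at least $3/4$.

*(ii)* Let $m=\lceil\log_2W\rceil$ and $p=2(m+1)/W$. If $p>1$, then $W$ is bounded and Lemma 4.1 suffices. Otherwise, let $(\sigma_1,\dots,\sigma_m)$ be uniform. The states are $(x,\tau)\in\{0,1\}\times\{0,\dots,m\}$ and an absorbing goal, which is the only state with reward $1$. The initial state is $(0,0)$, and the clock $\tau$ is cyclic.

At $\tau=0$, the flag $x$ is redrawn as Bernoulli$(p)$. At $\tau\ge1$, it is set to $0$ unless the action is $\sigma_\tau$. If the flag still equals $1$ after the step with $\tau=m$, the process enters the goal. Playing the key reaches the goal in $(m+1)/p=W/2$ steps in expectation, hence within $W$ steps with probability at least $1/2$.

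The null model has $p=0$. In that model, the learner only starts from $\mathcal S_0=\{x=0\}$. A query from $\mathcal S_0$ has a different reply in the two models only if its last Bernoulli draw succeeds, or if one of its at most $W/(m+1)$ complete blocks enters the goal. Averaged over $\sigma$, this has probability at most
$$p+\frac W{m+1}\,pA^{-m}\le\frac{2m+4}W=:q.$$
Lemmas A.4 and 4.1 give $17N\ge3/(4q)$ and $N\ge K/10^4$. ∎

**Proof of Corollary 5.2.** Consider the MDP whose actions are the decision rules $\phi:\mathcal S\to\mathcal A$, with transitions $P(\cdot|s,\phi(s))$ and rewards $r(s,\phi(s))$. Its queries are the feedback queries, and its transition models still span a space of dimension at most $S^2A$. Its $W$-step policies are closed-loop policies of the original MDP, and they include all stationary ones. Its optimal $W$-step value is thus the closed-loop optimum, and Theorem 3.3 gives the upper bound.

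For the lower bound, the proofs of Lemmas 4.1 and A.4 are unchanged. In the leaky counter, the clock is deterministic given the starting state, and at clock value $i$ only the action in state $(i,i)$ matters. Lemma 4.3 therefore holds with the same proof, reading the action prescribed at slot $i$ as the value of the decision rule at $(i,i)$. Thus Theorem 4.4 also holds for feedback queries. The choices of $k$ in the proof of Theorem 2.1 complete the argument. ∎

### A.4 Technical Lemmas

**Lemma A.1.** *For probability measures, $h(\mu,\nu)^2\le\|\mu-\nu\|_1\le2h(\mu,\nu)$, and taking marginals does not increase $h$. For Markov kernels $U,U'$,*
$$h(\mu\otimes U,\nu\otimes U')^2\le h(\mu,\nu)^2+\sup_xh(U(x),U'(x))^2.$$

*Proof.* The first claims follow from $|a-b|=|\sqrt a-\sqrt b|(\sqrt a+\sqrt b)$ and Cauchy–Schwarz. For the last, use
$$1-\tfrac12h(\mu\otimes U,\nu\otimes U')^2=\int\Big(1-\tfrac12h(U(x),U'(x))^2\Big)\sqrt{d\mu\,d\nu}$$
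and $\int\sqrt{d\mu\,d\nu}=1-\frac12h(\mu,\nu)^2\le1$. ∎

**Lemma A.2.** *Let $U,U'$ be Markov kernels, and let $\|R\|_U$ and $\|R'\|_{U'}$ be finite. Then $\|RR'\|_{UU'}\le\|R\|_U\|R'\|_{U'}$. If every row of $R'$ has total mass zero, then also*
$$\|RU'+UR'\|_{UU'}^2\le\|R\|_U^2+\|R'\|_{U'}^2.$$

*Proof.* Let $\rho,\rho'$ be jointly measurable densities of $R,R'$ with respect to $U,U'$. Fix $s$, and draw $X\sim U(s)$ and $X'\sim U'(X)$. With respect to $(UU')(s)$, the measures $(RR')(s)$ and $(RU'+UR')(s)$ have densities
$$\mathbb E[\rho(s,X)\rho'(X,X')\mid X']\qquad\text{and}\qquad\mathbb E[\rho(s,X)+\rho'(X,X')\mid X'].$$
Conditional expectation contracts $L^2$. The second moment of the product is at most $\|R\|_U^2\|R'\|_{U'}^2$. In the sum, the two terms are orthogonal, because $\mathbb E[\rho'(X,X')\mid X]=0$. ∎

**Lemma A.3.** *Let $Z$ be a real $t_0\times t_0$ matrix of rank at most $n$, with entries bounded in absolute value by $B\ge1$. If $Z_{tt}\ge1/2$ for all $t$ and $|Z_{it}|\le1/(4n)$ for all $i<t$, then $t_0\le n\log_2(4Bn^{3/2})$.*

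*Proof.* Let $\varrho\le n$ be the rank. Choose $\varrho$ rows spanning a parallelepiped of maximal volume, and use them as a coordinate basis of the row space. By Cramer's rule, every row has coordinates in $[-1,1]$.

We maintain a second basis, which initially consists of the chosen rows divided by $4Bn$. Its determinant in these coordinates is $(4Bn)^{-\varrho}$. Process $t=1,\dots,t_0$ in order. Before step $t$, each basis vector is an initial vector or a row $i<t$, so its $t$-th entry has absolute value at most $1/(4n)$. Since $Z_{tt}\ge1/2$, the expansion of row $t$ in this basis has a coefficient of absolute value at least $2$. Exchanging the corresponding vector for row $t$ at least doubles the absolute determinant.

By Hadamard's inequality, the absolute determinant never exceeds $\varrho^{\varrho/2}$. Hence $2^{t_0}\le(4Bn\sqrt\varrho)^\varrho\le(4Bn^{3/2})^n$. ∎

**Lemma A.4.** *Let $\sigma$ be a random key. Suppose that the models $P^\sigma$ and $P^{\mathrm{null}}$ share an initial state $s_0$ and an absorbing goal, with reward $1$ at the goal and $0$ elsewhere. Assume the following.*

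1. *The goal is unreachable from $s_0$ in $P^{\mathrm{null}}$. In each $P^\sigma$, some word of length $W$ reaches it from $s_0$ with probability at least $1/2$.*
2. *There is a set $\mathcal S_0\ni s_0$, closed under $P^{\mathrm{null}}$, in which all the learner's queries start when it interacts with $P^{\mathrm{null}}$.*
3. *Each query from $\mathcal S_0$ can be answered in all the models from common randomness independent of $\sigma$, so that the replies of $P^\sigma$ and $P^{\mathrm{null}}$ differ with probability at most $q$, averaged over $\sigma$.*

*If the learner is successful, then $N+16H_W\ge3/(4q)$.*

*Proof.* Run the learner on $P^{\mathrm{null}}$. Its queries and its output $\widehat\pi$ are independent of $\sigma$. By a union bound, the coupled run on $P^\sigma$ has the same output except with probability $Nq$.

Executing $\widehat\pi$ for $i+1$ windows is itself a sequence of $i+1$ adaptive queries. By the same coupling, it reaches the goal in $P^\sigma$ with average probability at most $(i+1)q$. Its performance $J_\sigma(\widehat\pi)$ in $P^\sigma$ therefore satisfies
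$$\mathbb E\,J_\sigma(\widehat\pi)\le\sum_{t\ge0}\gamma^t(\lfloor t/W\rfloor+1)\,q=\frac{qH_W}{1-\gamma}.$$
In every $P^\sigma$, we have $J^*(W)\ge\gamma^W/(2(1-\gamma))\ge1/(8(1-\gamma))$. An $\epsilon$-optimal policy thus has performance at least $1/(16(1-\gamma))$. By Markov's inequality, $\widehat\pi$ is $\epsilon$-optimal with probability at most $16qH_W$. Hence $3/4\le Nq+16qH_W$. ∎
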